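# How Far Can a Dataset Representation See? Tight Size Bounds for Mixture Selection with Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based dataset selection compresses each auxiliary dataset into a short representation and chooses a training mixture from these alone. We ask how many bits a representation needs for the mixture to be near-optimal after $T$ training steps, if it may be any function of the dataset and may be recomputed in $R$ adaptive rounds. Our results are worst-case over quadratic losses with full-batch training. The dimension $d$ grows, while $T$, a pool size $N\ge 2T+1$ and a sufficiently small regret stay fixed. For gradient descent and its momentum variants, and every $R<T$, the answer is
$$d^{\,2-1/\lfloor (T-1)/R\rfloor}$$
up to a factor $O(\log d)$. Gradient-sized representations therefore suffice exactly when $R\ge T/2$. For Adam with zero stabilizer, including SignGD, $\Omega(d^2)$ bits are necessary whenever $R\le T-2$. This threshold is exact for SignGD with finite-precision data and boundedly many candidate mixtures. In particular, no gradient, signed gradient or task vector computed once can guarantee a near-optimal mixture for even three steps of these optimizers.

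## 1 Introduction

Training on every candidate mixture is expensive, so many selection methods examine each dataset separately. Kernel Mean Matching (KMM) represents a dataset by a gradient or a task vector (Zeng et al., 2026). Multi-Target KMM (MT-KMM; Anonymous, 2027) keeps only the signs of one gradient at a frozen model, and reuses them for all preferences over the targets. Online methods recompute gradients as training proceeds (Fan et al., 2023).

MT-KMM is motivated by a single optimizer step, and its guarantees compare estimated scores with population scores. The quantity of interest, however, is the target loss after training. Its authors observe that a better estimate of a one-step signal need not predict the trajectory better, and suggest task vectors as a possible remedy. This raises a question about the whole approach: how much must be recorded about each dataset, and how often, to choose the right mixture for $T$ steps?

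We answer this question for quadratic losses, restricting only the length of the representation. With $T$, the pool size and a small enough regret fixed, we prove: **(i)** matching upper and lower bounds on the size exponent for gradient descent and momentum methods, for every number of rounds $R<T$; **(ii)** a quadratic lower bound for zero-stabilizer Adam that holds up to $T-2$ rounds; and **(iii)** for training to convergence on well-conditioned candidate mixtures, the optimal exponential rate of the regret as a function of size and rounds.

## 2 Related Work

**Dataset valuation and training horizons.** Zeng et al. (2026) and Anonymous (2027) bound the sampling error of KMM scores. Das et al. (2026) show that one-step mixture updates can fail on a quadratic example, and analyze a particular algorithm with longer lookahead. Kong & Valiant (2018) determine how many samples are needed to estimate the value of data for linear regression. Here each dataset knows its loss exactly, the scarce resource is representation length, and the lower bounds cover all representations.

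**Communication in optimization.** Arjevani & Shamir (2015) prove that approximately minimizing a sum of quadratics in one round takes $\Omega(d^2)$ bits. Their multi-round bounds assume a span structure. Ghadiri et al. (2024) study the bit complexity of distributed regression. These problems require outputting a model, whereas selection outputs only $N$ weights. Theorem 4.1(a) shows that selection can be polynomially cheaper than sending a Hessian. The sources of our proof ideas are credited in Sec. A.

## 3 Preliminaries

**Setup.** Place the reference model at $\theta_0=0\in\mathbb R^d$. Auxiliary dataset $i\in[N]$ has loss
$$L_i(\theta)=L_i(0)+g_i^\top\theta+\tfrac12\theta^\top H_i\theta,\qquad \|g_i\|_2\le1,\quad 0\preceq H_i\preceq I,$$
as in least-squares fine-tuning of a linearized model. The $M$ target losses $L_{\mathrm{tar},r}$ have the same form and obey the same bounds. A preference $\alpha\in\Delta_M$ defines $L_{\mathrm{tar},\alpha}=\sum_r\alpha_rL_{\mathrm{tar},r}$.

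Mixtures come from a set $\mathcal W\subseteq\Delta_N$, which may encode a limit on the number of datasets. Write $g_w=\sum_iw_ig_i$ and $H_w=\sum_iw_iH_i$. Training on $\sum_iw_iL_i$ produces a model $\theta(w)$ with utility
$$U_\alpha(w)=L_{\mathrm{tar},\alpha}(0)-L_{\mathrm{tar},\alpha}(\theta(w)).$$
The regret of $\widehat w$ is $\sup_{w\in\mathcal W}U_\alpha(w)-U_\alpha(\widehat w)$.

### 3.1 Selection from Representations

An *$(R,s)$-selector* works as follows. The targets, $\alpha$, $\mathcal W$, the training rule and a random string are public. In each of $R$ rounds, all auxiliary datasets simultaneously publish $s$ bits each. A message may be any measurable function of the sender's data, the public information and all messages from earlier rounds. The output $\widehat w\in\mathcal W$ is a function of the messages and the public information.

Let $s^\star(R,\varepsilon)$ be the least $s$ for which some selector has regret at most $\varepsilon$ with probability at least $2/3$ on every instance. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ refer to $d\to\infty$ with all other parameters fixed.

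MT-KMM has $R=1$ and $s=O(d)$. Task vectors (Ilharco et al., 2022) also have $R=1$, however long each dataset is trained on by itself. Recomputing gradients at a shared checkpoint uses another round.

### 3.2 Training Rules

A *linear method of horizon $T$* outputs $\theta(w)=-p(H_w)g_w$, where $p$ is a fixed polynomial of degree exactly $T-1$. This covers $T$ steps of gradient descent, heavy ball or Nesterov's method with prescribed positive step sizes.

*Zero-stabilizer Adam* (Kingma & Ba, 2015) starts from $m_0=v_0=0$ and outputs $\theta_T$. With $\nabla_t=g_w+H_w\theta_{t-1}$, it sets, coordinatewise,
$$m_t=\beta_1m_{t-1}+(1-\beta_1)\nabla_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\nabla_t^2,$$
$$\theta_t=\theta_{t-1}-\frac{\eta}{\sqrt d}\,\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}}.$$
Coordinates with $v_t=0$ do not move. SignGD is the case $\beta_1=\beta_2=0$.

## 4 The Size of a Dataset Representation

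### 4.1 Gradient Descent and Momentum

Under a linear method, the utility is a combination of products $y^\top A_k\cdots A_1x$, in which up to $2T-2$ matrices belong to different datasets. In $R$ rounds, a thin random sketch can be pushed through $R$ matrices on each side. The product can therefore be covered by $h=\lfloor(T-1)/R\rfloor$ sketches, and width $d^{1-1/h}$ keeps their variance bounded. No other encoding improves the resulting exponent.

**Theorem 4.1** (Exact exponent for linear methods)**.** *Fix a linear method of horizon $T\ge2$ and an integer $1\le R<T$. Let $h=\lfloor(T-1)/R\rfloor$.*

*(a) For all fixed $N,M,\varepsilon>0$ and every $\mathcal W$,*
$$s^\star(R,\varepsilon)=O\big(d^{2-1/h}\log d\big).$$
*The same messages serve all preferences $\alpha$ and all sets $\mathcal W$ simultaneously.*

*(b) For fixed $N\ge2T+1$ and $\mathcal W=\Delta_N$, there is $\varepsilon_0>0$, independent of $d$, such that for $\varepsilon<\varepsilon_0$,*
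$$s^\star(R,\varepsilon)=\Omega\big(d^{2-1/h}\big).$$
*This holds even with one target whose Hessian is $I$, and with $\frac13I\preceq H_i\preceq\frac23I$ for all $i$.*

| | $T=4$ | $T=5$ | $T=6$ | $T=7$ | $T=8$ |
|---|---|---|---|---|---|
| $R=1$ | 5/3 | 7/4 | 9/5 | 11/6 | 13/7 |
| $R=2$ | 1 | 3/2 | 3/2 | 5/3 | 5/3 |
| $R=3$ | 1 | 1 | 1 | 3/2 | 3/2 |

Table 1: The exponent of $d$ in the optimal representation size.

*Remark 4.1.* With $\lceil T/2\rceil$ rounds, $O(d\log d)$ bits suffice. For $T\ge3$, removing one round raises the requirement to $\Omega(d^{3/2})$. The proof is in Sec. B.

### 4.2 Adam and Signed Gradients

Coordinatewise normalization removes almost all of this lookahead.

**Theorem 4.2** (Quadratic size for zero-stabilizer Adam)**.** *Fix $T\ge3$ and $\eta>0$.*

*(a) Fix $\beta_1,\beta_2\in[0,1)$ and $N\ge2T-1$. There is $\varepsilon_0>0$, independent of $d$, such that*
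$$s^\star(R,\varepsilon)=\Omega(d^2)\qquad\text{for } R\le T-2,\ \varepsilon<\varepsilon_0 .$$
*This holds for $\mathcal W=\Delta_N$ and for a suitable two-element $\mathcal W$. It holds even with one target whose Hessian is diagonal, with $\frac13I\preceq H_i\preceq\frac23I$, and with all entries of $g_i,H_i$ in $\frac1{2d}\mathbb Z$.*

*(b) For SignGD, fix $N,M,|\mathcal W|$ and $\varepsilon>0$. Suppose all entries of $g_i,H_i$ lie in $\frac1Q\mathbb Z$ for a public integer $Q\le d^{O(1)}$. Then $s^\star(T-1,\varepsilon)=O(d^{3/2}\log d)$. If the target Hessians are diagonal, then $s^\star(T-1,\varepsilon)=O(d\log d)$.*

*Remark 4.2.* In the setting of (b), a whole Hessian takes $O(d^2\log d)$ bits. With diagonal targets, the worst-case size thus falls from that of a Hessian to at most that of a gradient between rounds $T-2$ and $T-1$, up to logarithms. The proof is in Sec. C.

### 4.3 Training to Convergence

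Now let $\theta(w)=-H_w^{-1}g_w$, which does not depend on the optimizer. Assume that for public constants $\kappa>1$ and $\Lambda\in(0,1]$,
$$\tfrac\Lambda\kappa I\preceq H_w\preceq\Lambda I,\qquad\|g_w\|_2\le\Lambda\qquad\text{for all }w\in\mathcal W. \tag{1}$$
Individual datasets may be rank-deficient.

**Theorem 4.3** (Optimal regret at convergence)**.** *Fix integers $R,h\ge1$. Let $K=2R(h+1)$ and $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Over instances satisfying (1):*

*(a) For fixed $N$ and $M$, regret $C_\kappa Kq^K$ is achievable with $s=O(d^{2-1/h}\log d)$, where $C_\kappa$ depends only on $\kappa$.*

*(b) For $N=K+3$, $\Lambda=1/(K+2)$ and a suitable two-element $\mathcal W$, regret below $q^{K+1}/(2K+4)$ requires $s=\Omega(d^{2-1/(h+1)})$.*

*Remark 4.3.* For every size exponent strictly between $2-1/h$ and $2-1/(h+1)$, the optimal worst-case regret is therefore $q^K$, up to factors polynomial in $K$ and constants depending on $\kappa$. The proof is in Sec. D.

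## 5 Analysis

**A better vector does not extend the horizon.** Once $T\ge3$, Theorem 4.1 rules out a worst-case guarantee of arbitrarily small regret for every representation of $o(d^{3/2})$ bits computed once. At polylogarithmic precision, this includes gradients, task vectors, diagonal curvature estimates and curvature estimates of constant rank. The hard instance has $H_{\mathrm{tar}}=I$, so the isotropy approximation behind KMM holds exactly. The obstacle is the interaction between the curvatures of different auxiliary datasets.

**Reuse across preferences does not change the exponent.** The upper bound of Theorem 4.1 serves all preferences at once, while its lower bound uses one known target.

**Scope.** The lower bounds extend to any loss class containing these quadratics. The upper bounds use the quadratic form. The constants, including $\varepsilon_0$, deteriorate with $T$, and we do not bound the cost of optimizing the estimated utility over $\mathcal W$. These worst-case results are compatible with the empirical gains of MT-KMM. They show that a multi-step guarantee for it needs further assumptions on how datasets are related.

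## 6 Conclusion

For quadratic losses and small fixed regret, each round of gradient-sized representations accounts for two steps of gradient descent. Longer horizons cost $d^{2-1/\lfloor(T-1)/R\rfloor}$ bits, up to a logarithm. Under zero-stabilizer Adam, using two fewer rounds than steps already costs $\Omega(d^2)$. The exact exponent for Adam with a stabilizer of order $d^{-1/2}$ remains open.

## A Additional Related Work

**Matrix chains.** Klauck & Lim (2019) study the communication complexity of $y^\top Ax$ for one orthogonal matrix. Chains of functions and permutations underlie pointer chasing (Nisan & Wigderson, 1993) and multi-pass streaming bounds (Assadi & N, 2021). Inserting independent sketches into a matrix product follows Li et al. (2014). Our Hessians are block versions of the tridiagonal example of Nesterov (2004).

**Decompositions and anti-concentration.** Lemma B.2 plays the role of the density-restoring partitions of Göös et al. (2017), and is related to the measure decompositions of Austin (2018) and Eldan (2020). Lemma C.1 uses the principle that high entropy forces a spread-out covariance. That principle comes from work on Gap-Hamming distance (Chakrabarti & Regev, 2012; Vidick, 2012; Sherstov, 2012).

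## B Analysis of Linear Methods

A *chain of length $k$* has players $0,\dots,k+1$. They hold a vector $x$, square matrices $A_1,\dots,A_k$ and a vector $y$, respectively. Its value is
$$Z=y^\top A_k\cdots A_1x .$$
The players communicate as in Sec. 3.1.

### B.1 Upper Bound

**Lemma B.1** (Sketching a chain)**.** *Let $h\ge1$ and $k+2\le2R(h+1)$. Suppose all factors have dimension $d$ and operator norm at most one. Then $Z$ can be estimated to any fixed accuracy and confidence in $R$ rounds, with messages of $O(d^{2-1/h}\log d)$ bits.*

*Proof.* Pad with identity matrices until $k+2=2R(h+1)$. Starting from $x$, split the factors into runs $1,\dots,2h+2$ of $R$ factors each. Let $S_1,\dots,S_h$ be public $d\times b$ matrices with independent uniform entries $\pm b^{-1/2}$. Define $\widehat Z$ by inserting $S_aS_a^\top$ between runs $2a$ and $2a+1$. Then $\mathbb E\widehat Z=Z$.

Attach $S_a^\top$ to run $2a$ and $S_a$ to run $2a+1$. Every run now has a thin end, which is $x$, $y^\top$ or a sketch. Starting at that end, its players publish successive partial products, one per round. Each has at most $db$ entries, and after $R$ rounds $\widehat Z$ is public. There are boundedly many factors, all of norm at most $\sqrt d$, so $O(\log d)$ bits per entry make the rounding error $o(1)$.

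For fixed $z,z'$, we have $\operatorname{Var}(z'^\top S_aS_a^\top z)\le\frac2b\|z\|^2\|z'\|^2$. Suppose $z$ is independent of $S_a$, with $\|\mathbb Ez\|\le1$ and $\operatorname{Cov}(z)\preceq\sigma I$. Then
$$\operatorname{Cov}(S_aS_a^\top z)\preceq\sigma'I,\qquad\text{where } 1+d\sigma'=(1+2d/b)(1+d\sigma).$$
Multiplication by a contraction preserves the bounds on the mean and covariance. Taking $b=\lceil Cd^{1-1/h}\rceil$ gives
$$\operatorname{Var}\widehat Z\le\frac{(1+2d/b)^h-1}{d}\le\big(d^{-1/h}+2/C\big)^h-d^{-1}\le(1+2/C)^h-1.$$
Choose $C$ large and apply Chebyshev's inequality. □

*Proof of Theorem 4.1(a).* The utility for target $r$ is
$$g_{\mathrm{tar},r}^\top p(H_w)g_w-\tfrac12\,g_w^\top p(H_w)H_{\mathrm{tar},r}\,p(H_w)g_w.$$
Expand $H_w$ and $g_w$. Absorb the public matrix $H_{\mathrm{tar},r}$ into a neighboring factor. This gives boundedly many chains of length at most $2T-2$. Their values do not depend on $w$, and their coefficients are bounded on $\Delta_N$.

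Since $T\le R(h+1)$, Lemma B.1 estimates all these chains in parallel. By a union bound, with probability at least $2/3$ we obtain $U_\alpha(w)$ within $\varepsilon/3$ for all $\alpha$ and $w$. An $\varepsilon/3$-maximizer of the estimate has regret at most $\varepsilon$. □

### B.2 Lower Bound for Chains

**Proof sketch.** We refine every message so that each input stays sub-Gaussian given the transcript. The conditional mean of $Z$ then expands into products of martingale increments, each labeled by its round. A matrix whose label is no later than those of both neighbors contributes a factor of order $s/n^2$, where $n$ is the dimension. Every labeling has $h$ non-adjacent matrices of this kind.

Call a random vector $X$ *$\sigma^2$-sub-Gaussian* if $\mathbb Ee^{\langle a,X-\mathbb EX\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. In this subsection, matrices are treated as vectors with the Frobenius norm. The definition gives $\operatorname{Cov}(X)\preceq\sigma^2I$. For an event $S$, Jensen's inequality and optimization over $a$ give
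$$\|\mathbb E[X\mid S]-\mathbb EX\|^2\le2\sigma^2\ln(1/\Pr S). \tag{2}$$

We use two standard facts.

- A uniform unit vector in $\mathbb R^n$ and a Haar matrix in $O(n)$ are centered and $C/n$-sub-Gaussian, for an absolute constant $C$ (Meckes, 2019, Ch. 5).
- If, for some $a$, $\Pr(|\langle e,X-a\rangle|\ge t)\le3e^{-t^2/16}$ for all unit $e$ and $t>0$, then $X$ is $C_0$-sub-Gaussian, for an absolute constant $C_0\ge1$ (Vershynin, 2018, Prop. 2.5.2 and Lemma 2.6.8).

**Lemma B.2** (Sub-Gaussian refinement)**.** *Let $X$ be $\sigma^2$-sub-Gaussian, and let $W$ be a function of $X$ with at most $2^s$ values. There is a countably valued function $W'$ of $X$ that determines $W$ almost surely, such that $X$ is $C_0\sigma^2$-sub-Gaussian given each value of $W'$, and*
$$\mathbb E\|\mathbb E[X\mid W']-\mathbb EX\|^2\le4\sigma^2(s+1).$$

*Proof.* Normalize so that $\mathbb EX=0$ and $\sigma=1$, and let $\nu$ be the law of $X$. Put $V_a=\{z:\langle a,z\rangle\ge\|a\|^2\}$. Chernoff's bound gives $\nu(V_a)\le e^{-\|a\|^2/2}$.

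Let $\nu(S)>0$. The function $a\mapsto\nu(S\cap V_a)e^{\|a\|^2/4}$ is upper semicontinuous and vanishes at infinity. Choose a maximizer $a$ and set $S'=S\cap V_a$. Comparison with $a=0$ gives
$$\nu(S')\ge\nu(S)e^{-\|a\|^2/4}\ge\nu(S)\sqrt{\nu(S')},\qquad\text{so}\qquad\nu(S')\ge\nu(S)^2. \tag{3}$$

Let $e$ be a unit vector that is either orthogonal to $a$ or equal to $a/\|a\|$, and let $t>0$. If $z\in S'$ and $\langle e,z-a\rangle\ge t$, then $z\in V_{a+te}$. Also $\|a+te\|^2\ge\|a\|^2+t^2$. Maximality therefore gives
$$\Pr\big(\langle e,X-a\rangle\ge t\mid X\in S'\big)\le e^{-t^2/4}.$$
Moreover, $\langle a,z-a\rangle\ge0$ on $S'$. Splitting an arbitrary unit vector into components parallel and orthogonal to $a$ gives the two-sided tail bound $3e^{-t^2/16}$. Hence $X$ is $C_0$-sub-Gaussian on $S'$.

For each cell $S$ of $W$, put $S_1=S$ and $S_{i+1}=S_i\setminus S_i'$, stopping if the remainder is null. By (3), $\nu(S_i)\to0$, and
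$$\sum_i\nu(S_i')\ln\frac1{\nu(S_i')}\le2\sum_i\big(\nu(S_i)-\nu(S_{i+1})\big)\ln\frac1{\nu(S_i)}\le2\int_0^{\nu(S)}\ln\frac1z\,dz .$$
The right side equals $2\nu(S)(1+\ln(1/\nu(S)))$. Let $W'$ name the piece containing $X$. Summing over cells, its entropy is at most $2(s+1)$ nats. Now average (2) over the pieces. □

**Lemma B.3** (What a transcript knows about a chain)**.** *Let $x,y$ be uniform unit vectors in $\mathbb R^n$ and let $A_1,\dots,A_k$ be Haar orthogonal, all independent. Suppose $2Rh\le k+1$. The transcript $\Pi$ of any deterministic $R$-round protocol with $s$-bit messages satisfies*
$$\mathbb E\big(\mathbb E[Z\mid\Pi]\big)^2\le\frac{C_{k,R}}n\Big(\frac{s+1}{n^2}\Big)^h .$$

*Proof.* Write $X_0=x$, $X_j=A_j$ and $X_{k+1}=y^\top$.

*Step 1: refine the transcript.* We construct countable partitions $\mathcal F_0,\dots,\mathcal F_R$ into product sets, with $\mathcal F_0$ trivial and $\mathcal F_t$ determining the first $t$ rounds. On a cell of $\mathcal F_{t-1}$, the inputs are independent, and player $j$'s next message is a function of $X_j$. Refine each player's message by Lemma B.2. The refined messages define $\mathcal F_t$. By induction, all conditional laws are $\sigma^2$-sub-Gaussian, where $\sigma^2=C_0^RC/n$.

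Put $\Delta_j^t=\mathbb E[X_j\mid\mathcal F_t]-\mathbb E[X_j\mid\mathcal F_{t-1}]$. Given $\mathcal F_{t-1}$, these increments are centered and independent across $j$, and
$$\operatorname{Cov}(\Delta_j^t\mid\mathcal F_{t-1})\preceq\sigma^2I,\qquad\mathbb E\big[\|\Delta_j^t\|^2\mid\mathcal F_{t-1}\big]\le4\sigma^2(s+1). \tag{4}$$
Conditional independence and $\mathbb EX_j=0$ give
$$\mathbb E[Z\mid\mathcal F_R]=\sum_{\tau\in[R]^{k+2}}\Delta_{k+1}^{\tau_{k+1}}\cdots\Delta_0^{\tau_0}. \tag{5}$$

*Step 2: find $h$ local minima.* Fix $\tau$. Call $j$ a local minimum if $\tau_j\le\min(\tau_{j-1},\tau_{j+1})$. A sequence with no interior local minimum consists of a strictly increasing part followed by a strictly decreasing part. With labels in $[R]$, it has at most $2R$ terms.

Each window $\{2Ri,\dots,2R(i+1)\}$, for $0\le i<h$, therefore has an interior local minimum. Choosing one per window gives a set $J\subseteq[k]$ of $h$ pairwise non-adjacent local minima.

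*Step 3: replace increments by Gaussians.* Write $D_j=\Delta_j^{\tau_j}$. Order the positions by increasing $\tau_j$, putting members of $J$ first among ties. Each $j\in J$ then precedes both of its neighbors. By (4) and independence within a round, the second-moment matrix of $D_j$ given all earlier $D$'s is at most $\sigma^2I$, and has trace at most $4\sigma^2(s+1)$.

Going from the last position in this order to the first, replace $D_j$ by an independent standard Gaussian array $G_j$ of the same shape. We compare the second moment of the product before and after each replacement.

If $j\notin J$, the product is $\langle B,D_j\rangle$, where $B$ depends only on earlier $D$'s and on Gaussians. Thus
$$\mathbb E\langle B,D_j\rangle^2\le\sigma^2\,\mathbb E\|B\|^2=\sigma^2\,\mathbb E\langle B,G_j\rangle^2.$$

If $j\in J$, both neighbors have already been replaced. The product is $z'^\top G_{j+1}D_jG_{j-1}z$, where $z$ or $z'$ is the scalar $1$ at an end of the chain. Integrating out $G_{j\pm1}$ shows that its second moment is
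$$\mathbb E\big[\|z\|^2\|z'\|^2\|D_j\|^2\big]\le4\sigma^2(s+1)\,\mathbb E\big[\|z\|^2\|z'\|^2\big].$$
The right side is $4\sigma^2(s+1)/n^2$ times the second moment after replacement.

The fully Gaussian product has second moment $n^{k+1}$. Each term of (5) therefore has second moment at most
$$\sigma^{2(k+2)}\,n^{k+1}\big(4(s+1)/n^2\big)^h.$$
Apply the triangle inequality in $L^2$ to the $R^{k+2}$ terms. Since $\mathcal F_R$ determines $\Pi$, Jensen's inequality finishes the proof. □

**Lemma B.4** (Deciding the sign of a chain)**.** *Let $h\ge1$ and $2Rh\le k+1$. Consider a randomized $R$-round protocol with $s$-bit messages, whose inputs are unit vectors and orthogonal matrices in dimension $n$. If it outputs $\operatorname{sign}Z$ with probability at least $2/3$ whenever $|Z|\ge1/4$, then $s=\Omega(n^{2-1/h})$.*

*Proof.* Using public Haar matrices $O_0,\dots,O_k$, first replace the inputs by $O_0x$, $O_jA_jO_{j-1}^\top$ and $O_ky$. These transformations act transitively on inputs with a given value $Z$: one can make every matrix the identity, and then rotate the two vectors together. The probability of outputting $+$ is now a function $f(Z)$. It satisfies $f\ge2/3$ on $[1/4,1]$ and $f\le1/3$ on $[-1,-1/4]$.

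Take a random chain as in Lemma B.3, in dimension $n'=n-2$, with value $Z'$. Then $\mathbb EZ'=0$ and $\mathbb EZ'^2=1/n'$. Draw a public $\zeta$ uniformly from $[-1/2,1/2]$, and choose unit vectors $e,e'\in\mathbb R^2$ with $\frac34\langle e,e'\rangle=\zeta$. Run the protocol on
$$\big(\tfrac12x,\tfrac{\sqrt3}2e\big),\qquad A_j\oplus I_2,\qquad\big(\tfrac12y,\tfrac{\sqrt3}2e'\big).$$
This chain has value $\zeta+Z'/4$. Given $Z'=z$, the probability of $+$ is $F(z)=\int_{-1/2}^{1/2}f(\zeta+z/4)\,d\zeta$. For $|z|\le1$,
$$z\big(F(z)-F(0)\big)=z\int_0^{z/4}\big[f(\tfrac12+t)-f(-\tfrac12+t)\big]\,dt\ge\frac{z^2}{12}.$$
Hence $\mathbb E[Z'\,\mathbf 1\{\text{output is }+\}]\ge1/(12n')$. Fix the randomness so that this inequality still holds. Cauchy–Schwarz and Lemma B.3 give
$$\frac1{144n'^2}\le\frac{C_{k,R}}{n'}\Big(\frac{s+1}{n'^2}\Big)^h,$$
which is the claim. □

### B.3 From Chains to Mixture Selection

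*Proof of Theorem 4.1(b).* Let $k=2T-2$, so that $2Rh\le k$. Take an input to Lemma B.4 in dimension $n=\lfloor(d-N)/(k+1)\rfloor$. Split the coordinates into chain blocks $0,\dots,k$ of size $n$, an anchor block of size $N$, and unused coordinates. Choose $\mu\in[0.45,0.55]$ with $p(\mu)\ne0$, and $b\in(0,1/2]$ with $|b\,p(\mu)|\le1$. The constant $a\in(0,1/2]$ is chosen below.

*The instance.* Name $k+3$ of the datasets $0,1,\dots,k,+,-$. Every dataset $i$ starts with Hessian $\mu I$ and a gradient equal to $-be_i$ in the anchor block and zero elsewhere. Make the following changes.

- Dataset $0$ gets gradient $ax$ in block $0$.
- Dataset $j\in[k]$ gets Hessian block $A_j/10$ at position $(j,j-1)$, and its transpose at $(j-1,j)$.
- Dataset $\pm$ gets gradient $\mp ay$ in block $k$.

Let $\bar w$ be the uniform mixture. The target loss is $\frac12\|\theta-\theta^*\|^2$, where $\theta^*$ equals $b\,p(\mu)\bar w$ in the anchor block and vanishes elsewhere. All the required norm bounds hold.

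*The target loss.* Conjugate the chain blocks by $\operatorname{diag}(I,A_1,A_2A_1,\dots,A_k\cdots A_1)$. This turns $H_w$ into $J_w\otimes I_n$, where $J_w$ is tridiagonal with diagonal $\mu$ and off-diagonal entries $w_j/10$. Put $P=p(J_w)^2$. Twice the target loss is
$$F_Z(w)=b^2p(\mu)^2\|w-\bar w\|^2+a^2\Big[w_0^2P_{00}+(w_+-w_-)^2P_{kk}-2Z\,w_0(w_+-w_-)P_{0k}\Big].$$
This polynomial in $(Z,w)$ does not depend on $d$. Since $p^2$ has degree exactly $k$, only its leading term contributes to $P_{0k}$. Thus $P_{0k}$ is a positive multiple of $w_1\cdots w_k$.

*Near-optimal mixtures reveal the sign.* The bracket is bounded. For small enough $a$, every minimizer of $F_Z$ on $\Delta_N$ therefore has positive coordinates, for all $|Z|\le1$. Only the last term changes when $w_+$ and $w_-$ are exchanged.

Let $Z\ge1/4$. A minimizer cannot have $w_+<w_-$, because the exchange would improve it. It cannot have $w_+=w_-$, because the derivative along $e_+-e_-$ would be $-4a^2Zw_0P_{0k}<0$. By compactness,
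$$2\varepsilon_0:=\min_{Z\in[1/4,1]}\ \min_{w:\,w_+\le w_-}\Big(F_Z(w)-\min_{\Delta_N}F_Z\Big)>0.$$
The case $Z\le-1/4$ is symmetric. Regret below $\varepsilon_0$ thus forces $\operatorname{sign}(\widehat w_+-\widehat w_-)=\operatorname{sign}Z$.

Each player can simulate its own dataset, and the last player simulates two. Any remaining datasets are public. Lemma B.4 gives $2s=\Omega(n^{2-1/h})$, and $n=\Theta(d)$. □

## C Analysis of Adam and SignGD

**Proof sketch.** We show that the sign of an inner product of two high-entropy strings is hard to predict. Applied row by row, this shows that short messages advance a chain of sign maps by at most one layer per round. We then make Adam evaluate two such chains and the sign of their inner product.

In this section $n$ is odd, $\mathsf H$ is entropy in bits, and $\odot$ is the coordinatewise product.

### C.1 Chains of Sign Maps

We use two known results.

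- A law on $\{\pm1\}^n$ with entropy $(1-\delta)n$ can be coupled to the uniform law with expected Hamming distance at most $n\sqrt\delta$ (Marton, 1986).
- The majority function has Fourier weight at most $C/\sqrt L$ above degree $L$, uniformly in $n$ (O'Donnell, 2014, Ch. 5).

**Lemma C.1** (Unpredictability of majority)**.** *Let $\xi,\zeta\in\{\pm1\}^n$ be conditionally independent given a discrete variable $W$. Suppose $\xi\odot\zeta$ is uniform and $\mathsf H(\xi\mid W)+\mathsf H(\zeta\mid W)\ge(2-\delta)n$. Then, for an absolute constant $C_1$,*
$$\mathbb E\big(\mathbb E[\operatorname{sign}\langle\xi,\zeta\rangle\mid W,\xi]\big)^2\le C_1\delta^{1/16}.$$

*Proof.* We may assume $0<\delta\le1$. For $1\le\ell\le n$, let $\phi(z)$ list the $D=\binom n\ell$ multilinear monomials of degree $\ell$. Put $Y_\ell=D^{-1/2}\langle\phi(\xi),\phi(\zeta)\rangle$. The $Y_\ell$ are orthonormal because $\xi\odot\zeta$ is uniform.

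Condition on a value of $W$. Let $\zeta$ have entropy $(1-\delta_\zeta)n$, and let $\Sigma_\zeta$ be the covariance of $\phi(\zeta)$. Marton's coupling gives a uniform $\widetilde\zeta$ with
$$\mathbb E\|\phi(\zeta)-\phi(\widetilde\zeta)\|^2\le e^2:=4\ell D\sqrt{\delta_\zeta}.$$
The vector $\phi(\widetilde\zeta)$ has identity covariance. For an orthogonal projection $P$ of rank $m$, the triangle inequality gives $\sqrt{\operatorname{tr}P\Sigma_\zeta}\ge\sqrt m-e$. Hence $\operatorname{tr}P(I-\Sigma_\zeta)\le2e\sqrt D$. Let $E_\zeta$ be the positive part of $I-\Sigma_\zeta$. Projecting onto its range yields
$$\operatorname{tr}E_\zeta\le4\sqrt\ell\,\delta_\zeta^{1/4}D.$$

We have $\Sigma_\zeta\succeq I-E_\zeta\succeq0$, and the same statements hold for $\xi$. Therefore $\operatorname{tr}(\Sigma_\xi\Sigma_\zeta)\ge D-\operatorname{tr}E_\xi-\operatorname{tr}E_\zeta$. Average over $W$, using conditional independence and Jensen's inequality:
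$$\mathbb E\operatorname{Var}(Y_\ell\mid W,\xi)=\frac{\mathbb E[\phi(\xi)^\top\Sigma_\zeta\phi(\xi)]}D\ge\frac{\mathbb E\operatorname{tr}(\Sigma_\xi\Sigma_\zeta)}D\ge1-8\sqrt\ell\,\delta^{1/4}.$$
Since $\mathbb EY_\ell^2=1$, it follows that $\mathbb E(\mathbb E[Y_\ell\mid W,\xi])^2\le8\sqrt\ell\,\delta^{1/4}$.

By symmetry, $\operatorname{sign}\langle\xi,\zeta\rangle=\sum_{\ell\ge1}c_\ell Y_\ell$ with $\sum_\ell c_\ell^2=1$. Use Cauchy–Schwarz for $\ell\le L$ and the Fourier tail bound for $\ell>L$. The quantity in the lemma is at most $16L^{3/2}\delta^{1/4}+2C/\sqrt L$. Take $L=\lceil\delta^{-1/8}\rceil$. □

**Lemma C.2** (One layer per round)**.** *Fix $k\ge1$. Separate players hold $x_0,y_0\in\{\pm1\}^n$ and $A_1,\dots,A_k,B_1,\dots,B_{k-1}\in\{\pm1\}^{n\times n}$. Define*
$$x_j=\operatorname{sign}(A_jx_{j-1}),\qquad y_j=\operatorname{sign}(B_jy_{j-1}).$$
*Any $k$-round protocol that computes $\operatorname{sign}\langle x_k,y_{k-1}\rangle$ with probability at least $2/3$ on every input communicates $\Omega(n^2)$ bits.*

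*Proof.* Take independent uniform inputs, and fix the randomness so that the average success probability is at least $2/3$. Let the total communication be $\gamma n^2$ bits, and let $\Pi_j$ be the first $j$ rounds. The inputs remain independent given $\Pi_{j-1}$ and any subset of the round-$j$ messages.

Set $\delta_0=0$ and $\delta_j=C_1(\delta_{j-1}+\gamma)^{1/16}$. We show by induction that
$$\mathsf H(x_j\mid\Pi_j)\ge(1-\delta_j)n, \tag{6}$$
and the same argument applies to $y_j$. The case $j=0$ is clear.

Let $V$ consist of $\Pi_{j-1}$ and the round-$j$ message of the holder of $A_j$. Let $\rho_1,\dots,\rho_n$ be the rows of $A_j$, and put $W_i=(V,\rho_1,\dots,\rho_{i-1})$. The transcript $\Pi_j$ is determined by $V$ and the inputs other than $A_j$. Those inputs are independent of $A_j$ given $V$. Hence
$$\mathsf H(x_j\mid\Pi_j)\ge\mathsf H(x_j\mid V,x_{j-1})\ge\sum_{i=1}^n\mathsf H\big(\operatorname{sign}\langle x_{j-1},\rho_i\rangle\mid W_i,x_{j-1}\big).$$
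The strings $x_{j-1}$ and $\rho_i$ are independent given $W_i$, and their coordinatewise product is uniform. Furthermore,
$$\mathsf H(x_{j-1}\mid W_i)=\mathsf H(x_{j-1}\mid\Pi_{j-1}),\qquad\sum_i\mathsf H(\rho_i\mid W_i)=\mathsf H(A_j\mid V)\ge(1-\gamma)n^2.$$
A sign with mean $b$ has entropy at least $1-b^2$. Applying Lemma C.1 to each row, and using concavity of $\delta^{1/16}$, proves (6).

Now let $W$ consist of $\Pi_{k-1}$ and the round-$k$ messages of all players in the $x$-chain. The inputs of the two chains are independent given $W$. By (6),
$$\mathsf H(x_k\mid W)\ge(1-\delta_k)n,\qquad\mathsf H(y_{k-1}\mid W)=\mathsf H(y_{k-1}\mid\Pi_{k-1})\ge(1-\delta_{k-1})n.$$
Also, $x_k\odot y_{k-1}$ is uniform. The output is a function of $W$ and the inputs of the $y$-chain. Given these, the mean of the correct answer depends only on $(W,y_{k-1})$. The output has correlation at least $1/3$ with the answer, so Lemma C.1 gives
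$$\tfrac19\le C_1(\delta_k+\delta_{k-1})^{1/16}.$$
The right side tends to zero with $\gamma$. Thus $\gamma$ is bounded below by a positive function of $k$. □

### C.2 From Sign Chains to Mixture Selection

*Proof of Theorem 4.2(a).* We use one property of Adam. If a coordinate has zero gradient before step $t$, then its value after step $t$ is
$$-\frac{a_t}{\sqrt d}\operatorname{sign}(\nabla_t),\qquad a_t=\eta\,\frac{1-\beta_1}{1-\beta_1^t}\sqrt{\frac{1-\beta_2^t}{1-\beta_2}}>0. \tag{7}$$

*The instance.* Let $k=T-2$, and let $n$ be the largest odd integer at most $d/(3T)$. Take an input to Lemma C.2. Create layers $1,\dots,k+1$, each with three blocks of $n$ coordinates, and an output layer $T$ with one such block. Other coordinates are unused. Put $\lambda=1/(2d)$.

By default, a dataset has gradient zero and Hessian $\frac12I$. A dataset *carries* a linear map $E$ from one layer to the next if its Hessian is $\frac12I-\lambda(E+E^\top)$, with $E$ extended by zeros. Use the following $2k+3=2T-1$ datasets, leaving any others at the default.

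- Two datasets have gradients $-\lambda(x_0,0,0)$ and $-\lambda(0,y_0,\mathbf 1)$ in layer $1$.
- For $1\le j<k$, two datasets carry $z\mapsto(A_jz_1,0,0)$ and $z\mapsto(0,B_jz_2,z_3)$ from layer $j$ to layer $j+1$.
- One dataset carries, from layer $k$ to layer $k+1$,
$$z\mapsto\big(A_kz_1+n(z_2-z_3),\ -A_kz_1-n(z_2+z_3),\ z_3\big).$$
- Two public datasets, $+$ and $-$, carry $z\mapsto\pm\mathbf 1\mathbf 1^\top(z_1+z_2+z_3)$ from layer $k+1$ to the output layer.

Each $E+E^\top$ has integer entries and absolute row sums at most $3n\le d/3$. This gives the stated precision and eigenvalue bounds. Each of the first $2k+1$ datasets depends on one player's input. Call these datasets private.

*The dynamics.* The Hessian couples only adjacent layers. By induction, layer $t$ has zero gradient before step $t$. Write its value after step $t$ as $a_tz^{(t)}/\sqrt d$. By (7), $z^{(1)}$ is the sign of $-g_w$ in layer $1$. For $t>1$, $z^{(t)}$ is the sign of the weighted sum of the incoming maps applied to $z^{(t-1)}$.

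Suppose all private datasets have positive weight. Then $z^{(k)}=(x_{k-1},y_{k-1},\mathbf 1)$. At coordinate $i$, the three blocks of $z^{(k+1)}$ are
$$(x_{k,i},\,-1,\,1)\ \text{ if }y_{k-1,i}=1,\qquad(-1,\,-x_{k,i},\,1)\ \text{ if }y_{k-1,i}=-1.$$
They sum to $x_{k,i}\,y_{k-1,i}$. Consequently,
$$z^{(T)}=\operatorname{sign}\big((w_+-w_-)\langle x_k,y_{k-1}\rangle\big)\,\mathbf 1 .$$

Suppose instead that some private dataset has weight zero. Then $z_1^{(k)}=0$, or $z_2^{(k)}=z_3^{(k)}=0$, or $z^{(k+1)}=0$. In each case the three blocks of $z^{(k+1)}$ sum to zero, so $z^{(T)}=0$.

*The target.* Let $\omega=\min(1,1/a_T)$, and take the target loss $\frac\omega2\|\theta_{\mathrm{out}}-a_T\mathbf 1/\sqrt d\|^2$, where $\theta_{\mathrm{out}}$ is the output layer. This loss is zero if $z^{(T)}=\mathbf 1$. Otherwise, for large $d$, it is at least $\varepsilon_0=\omega a_T^2/(12T)$.

Let $w^\pm$ be uniform on the private datasets together with dataset $\pm$. One of these two mixtures has loss zero. For any $\mathcal W$ containing both, regret below $\varepsilon_0$ forces
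$$\operatorname{sign}(\widehat w_+-\widehat w_-)=\operatorname{sign}\langle x_k,y_{k-1}\rangle.$$
Since $R\le k$, Lemma C.2 gives $NRs=\Omega(n^2)=\Omega(d^2)$. □

### C.3 Upper Bound for SignGD

*Proof of Theorem 4.2(b).* The vector $\sqrt d\,\theta_t(w)/\eta$ has integer entries of magnitude at most $T$. In round $1$, dataset $i$ publishes $g_i$. In round $t+1$, it publishes the product of $H_i$ with this integer vector, for each $w\in\mathcal W$. These messages are exact and take $O(d\log d)$ bits. After $T-1$ rounds, every $\theta_{T-1}(w)$ is public.

Draw two independent public subsets of $[d]$, each containing every coordinate independently with probability $b/d$. Abort if either has more than $100b$ elements, which has probability at most $1/50$. Every dataset also publishes the corresponding rows of $H_i$, using $O(bd\log d)$ bits. This determines $\theta=\theta_T(w)$ on both subsets.

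Rescaling the two restrictions by $d/b$ gives independent unbiased estimates $\widehat\theta,\widehat\theta'$. Since $\|\theta\|_\infty\le\eta T/\sqrt d$, each has covariance at most $\sigma I$, where $\sigma=\eta^2T^2/b$. For a target $(g,H)$,
$$\operatorname{Var}(g^\top\widehat\theta)\le\sigma,\qquad\operatorname{Var}(\widehat\theta^\top H\widehat\theta')\le2\sigma\eta^2T^2+\sigma^2d.$$
Take $b=C\sqrt d$ with $C$ large. Chebyshev's inequality and a union bound over targets and mixtures prove the first claim.

If $H$ is diagonal, the utility is a sum of coordinatewise terms whose squares sum to $O(1/d)$. Estimating this sum from one subset has variance $O(1/b)$, so a constant $b$ suffices. □

## D Analysis of Training to Convergence

Put $\mu=(1+\kappa^{-1})/2$ and $\nu=(1-\kappa^{-1})/4$. Then $\mu+2\nu=1$, $\mu-2\nu=\kappa^{-1}$ and $\mu=\nu(q+q^{-1})$.

*Proof of Theorem 4.3(a).* Let $\mathsf T_a$ be the Chebyshev polynomials of the first kind. Their generating function gives, for $|z|\le1$,
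$$\frac1{\mu-2\nu z}=\sqrt\kappa\Big(1+2\sum_{a\ge1}q^a\,\mathsf T_a(z)\Big).$$
Substitute the contraction $(\mu I-H_w/\Lambda)/(2\nu)$ for $z$ to expand $\theta(w)=-(H_w/\Lambda)^{-1}(g_w/\Lambda)$. In the utility, discard all terms whose Chebyshev indices sum to more than $K-2$. The error is at most
$$2\sqrt\kappa\sum_{a\ge K-1}q^a+2\kappa\sum_{a\ge K-1}(a+1)q^a\le C'_\kappa Kq^K,$$
uniformly over $\mathcal W$ and $\alpha$. The remaining terms expand into chains of length at most $K-2=2R(h+1)-2$. Estimate them by Lemma B.1, to total error $Kq^K$, and select as in Sec. B.1. □

*Proof of Theorem 4.3(b).* Take an input to Lemma B.4 of length $K$ and dimension $n=\lfloor d/(K+1)\rfloor$. Use blocks $0,\dots,K$. Dataset $j\in[K]$ has loss $\frac\nu2\|\theta^{(j)}-A_j\theta^{(j-1)}\|^2$.

Let $D$ be the diagonal matrix equal to $\mu-\nu$ on the two end blocks, $\mu-2\nu$ on the interior blocks, and $\mu$ on unused coordinates. Datasets $0,+,-$ each have Hessian $D/2$. Dataset $0$ has gradient $x/2$ in block $0$, and dataset $\pm$ has gradient $\mp y/2$ in block $K$. Let $w^\pm$ be uniform on $\{0,\dots,K,\pm\}$, and let $\mathcal W=\{w^+,w^-\}$.

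After the conjugation of Sec. B.3, $H_{w^\pm}/\Lambda$ equals $J\otimes I_n$ on the chain blocks. Here $J$ is tridiagonal with diagonal $\mu$ and off-diagonal entries $-\nu$. Its spectrum lies in $[\kappa^{-1},1]$, so (1) holds.

Take the target loss $\frac12\|\theta\|^2$, and put $P=J^{-2}$. The two mixtures give losses
$$\tfrac18\big(P_{00}+P_{KK}\mp2ZP_{0K}\big).$$
The entries of $J^{-1}$ are nonnegative, by its Neumann series, and $(J^{-1})_{00}\ge1$. The recurrence for tridiagonal determinants gives $\det J=\nu^{K+1}\sum_{i=0}^{K+1}q^{K+1-2i}$. Since $\nu\le1/4$,
$$P_{0K}\ge(J^{-1})_{0K}=\frac{\nu^K}{\det J}\ge\frac{4q^{K+1}}{K+2}.$$
When $|Z|\ge1/4$, the two losses differ by at least $q^{K+1}/(2K+4)$. Any smaller regret identifies $\operatorname{sign}Z$. Apply Lemma B.4 with $h+1$ in place of $h$. □
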